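# Competing SIR Viruses on Separable Networks: Final Sizes and Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the initial state of the networked competitive multi-virus SIR model, with known rates, can be recovered from one survey of its final sizes. First, we prove that in continuous time it can, for any number of viruses, if each strongly connected component is separable. This means that the component has rank-one infection matrices with a common infectivity profile, and node-independent healing rates. A three-node example shows that recovery can fail on other networks. Second, on a separable network we bound the error in each virus's weighted initial total, with constants that depend only on reproduction numbers, and we determine all attainable weighted final sizes. Third, in discrete time the error bound holds up to a term of the order of the sampling parameter. However, a single population is then exactly recoverable if and only if no reproduction number exceeds one. Above this threshold, the final size has no limit as the seed tends to zero.

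**Keywords:** competing epidemics, final size, nonlinear observability

## 1. Introduction

When several viruses with similar symptoms circulate together, it is hard to tell during the outbreak how many individuals carry each one. Zhang et al. (2022) modeled this with a networked competitive SIR system whose output at each node is a weighted sum over the viruses. They proved local observability when no susceptible individuals remain and the healing rates at each node are distinct. Zhang et al. (2023) added an observer analysis and a controller, with the same observability condition.

For a single virus, the final size is determined by the equation of Kermack and McKendrick (1927) and its multi-group versions (Magal et al., 2018). For competing viruses, the outcome also depends on their speeds and head starts. This forward problem has been studied for two strains (Kendall and Saunders, 1983; Karrer and Newman, 2011; Miller, 2013; Andreasen, 2018), and for more strains in percolation models (Mann et al., 2026). We know of no result that inverts the final-size map of $m$ simultaneously spreading viruses, or that identifies its range.

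In this paper we exchange the roles of viruses and time in the observation model of Zhang et al. Instead of observing the sum over viruses at each time, we observe the sum over time for each virus. This is what one serological survey after the outbreak measures. Such a survey contains no dates. Does it nevertheless determine the whole outbreak?

In continuous time the answer is yes if every strongly connected component is separable (Theorem 1), and no in general (Proposition 1). The positive result is global, holds with susceptible individuals present, and allows identical viruses. For the weighted totals on a separable network, we also give a stability estimate (Theorem 2) and the exact range of the final-size map (Theorem 3 and Corollary 1). In discrete time the estimate holds approximately (Theorem 4), while exact recovery in one population holds precisely up to the epidemic threshold (Theorem 5).

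### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $u^+=\max(u,0)$. The entrywise minimum is $u\wedge v$. For $Z\in\mathbb R^m$ and $K\subseteq[m]$, the vector $Z_K$ equals $Z$ on $K$ and zero elsewhere. Quantities belonging to a second solution carry a tilde.

## 2. Background

This section introduces the model, the questions, and the classical results used later.

### 2.1 System Model

There are $n$ nodes and $m$ viruses. At node $i$, the susceptible fraction is $s_i$ and the fraction infected by virus $k$ is $x_i^k$. The remainder is recovered. With $p_i^k=\sum_j\beta_{ij}^kx_j^k$, the continuous-time model is

$$\dot s_i=-s_i\sum_kp_i^k,\qquad \dot x_i^k=s_ip_i^k-\gamma_i^kx_i^k. \tag{1}$$

The model of Zhang et al. (2022) is its Euler discretization with sampling parameter $h>0$:

$$s_i[t+1]=s_i[t]\Big(1-h\sum_kp_i^k[t]\Big),\qquad x_i^k[t+1]=(1-h\gamma_i^k)x_i^k[t]+hs_i[t]p_i^k[t]. \tag{2}$$

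The following assumptions hold unless stated otherwise.

**Assumption 1.** Initially $s_i>0$, $x_i^k\ge0$ and $s_i+\sum_kx_i^k\le1$.

**Assumption 2.** The rates $\beta_{ij}^k\ge0$ and $\gamma_i^k>0$ are known.

**Assumption 3.** In (2), $h\sum_{k,j}\beta_{ij}^k<1$ and $h\sum_k\gamma_i^k\le1$ for all $i$.

The *survey* of a solution is the pair $(\sigma,z)$ given by

$$\sigma_i=\lim_{t\to\infty}s_i(t),\qquad z_i^k=\gamma_i^k\int_0^\infty x_i^k\,dt. \tag{3}$$

For (2), integrals $\int_t^\infty$ are replaced throughout by sums $h\sum_{\tau\ge t}$. Thus $z_i^k$ is the fraction of node $i$ that recovers from virus $k$ after time zero.

**Definition 1.** A model is *survey observable* if distinct initial states have distinct surveys.

**Lemma 1.** *In both models the bounds of Assumption 1 persist, $x_i^k\to0$, $\sigma_i>0$, and*

$$z_i^k=x_i^k(0)+\int_0^\infty s_ip_i^k\,dt, \tag{4}$$

$$\sigma_i+\sum_kz_i^k=s_i(0)+\sum_kx_i^k(0). \tag{5}$$

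*In model (1), moreover,*

$$s_i(0)=\sigma_i\exp\Big(\sum_{k,j}\beta_{ij}^kz_j^k/\gamma_j^k\Big). \tag{6}$$

*Proof:* The equations preserve $s_i>0$ and $x_i^k\ge0$. The quantity $s_i+\sum_kx_i^k$ decreases at the rate $\sum_k\gamma_i^kx_i^k$, and $s_i$ is nonincreasing. Hence $\sum_kx_i^k$ is integrable and convergent, so it tends to zero. Integrability of $p_i^k$, with Assumption 3 in the discrete case, gives $\sigma_i>0$. The identities follow by integration. ∎

By (5) and (6), the survey of (1) determines the total initial infection at each node. The difficulty is to divide this total among the viruses.

**Definition 2.** A network is *separable* if

$$\beta_{ij}^k=a_i^kw_j,\qquad \gamma_i^k=\gamma_k,\qquad\text{where } a_i^k\ge0,\quad w_j>0,\quad \sum_jw_j=1.$$

Draw an edge $j\to i$ when some $\beta_{ij}^k>0$. The network is *blockwise separable* if its restriction to each strongly connected component of this graph is separable.

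**Remark 1.** A single population is separable. So is proportionate mixing with node-independent healing rates, where each virus may have its own susceptibility profile $a^k$. A network whose only cycles are self-loops is blockwise separable for all values of the rates.

### 2.2 Problem Formulation

We address the following questions.

(i) On which networks is (1) survey observable, and how sensitive is the recovery to errors?

(ii) Which final sizes can occur?

(iii) Does survey observability carry over to (2)?

### 2.3 Preliminaries

We use invariance of domain: a continuous injection from an open subset of $\mathbb R^N$ into $\mathbb R^N$ is an open map. Section 5 also needs the strong stable and unstable manifold theorems in Poincaré's parametrized form, and a theorem on entire functions.

**Lemma 2** (Hirsch et al., 1977; Cabré et al., 2003). *Let $F$ be a real polynomial map of the plane with a real fixed point $p$. Suppose $DF(p)$ has eigenvalues $1$ and $\nu$, where $0<\nu\ne1$, and let $v$ be a real eigenvector for $\nu$. There is a holomorphic germ $P$ with real coefficients such that $P(0)=p$, $P'(0)=v$ and $F(P(\zeta))=P(\nu\zeta)$.*

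1. *If $\nu<1$, every orbit that converges exponentially to $p$ eventually lies in the image under $P$ of any given small disc about $0$.*
2. *If $\nu>1$, then $P$ is entire, and every backward orbit that converges exponentially to $p$ has the form $(P(\zeta\nu^{-j}))_{j\ge0}$.*

**Lemma 3** (Iversen, 1914). *Let $f$ be a nonconstant entire function, $V\subset\mathbb C$ a domain, and $W$ a connected component of $f^{-1}(V)$. Then $f(W)$ is dense in $V$.*

## 3. Observability from the Survey

This section treats model (1). On a separable component, put

$$X_k=\sum_iw_ix_i^k,\qquad Z_k=\sum_iw_iz_i^k,\qquad \alpha_i=(a_i^k/\gamma_k)_{k\in[m]},\qquad R_k=\sum_iw_ia_i^k/\gamma_k.$$

Here $R_k$ is the basic reproduction number of virus $k$ on the component. Let $f_i^k(t)\ge0$ be the part of $p_i^k$ that comes from other components. It is continuous and integrable, and

$$\dot s_i=-s_i\sum_k(a_i^kX_k+f_i^k),\qquad \dot X_k=\sum_iw_is_i(a_i^kX_k+f_i^k)-\gamma_kX_k. \tag{7}$$

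The argument of Lemma 1 applies to every solution of (7) with $s(0)>0$ and $X(0)\ge0$, whether or not it is bounded by one. We describe such a solution by its future prevalence and its future infections:

$$U_k(t)=\int_t^\infty X_k,\qquad J_k(t)=\int_t^\infty\sum_iw_is_i(a_i^kX_k+f_i^k).$$

Then $Z_k=\gamma_kU_k(0)$, and integrating (7) gives

$$X_k=-\dot U_k=\gamma_kU_k-J_k,\qquad s_i(t)=\sigma_i\exp\sum_k\Big(a_i^kU_k(t)+\int_t^\infty f_i^k\Big). \tag{8}$$

With $H_i=\sum_k\int_0^\infty f_i^k$, the total number of new infections is therefore

$$\sum_kJ_k(0)=\sum_iw_i(s_i(0)-\sigma_i)=\Psi(\sigma,Z):=\sum_iw_i\sigma_i\big(e^{\alpha_i^\top Z+H_i}-1\big). \tag{9}$$

The next lemma is the main tool. It adapts a familiar device from comparison principles, namely that the minimum of two solutions is a supersolution. The minimum is taken in the variables $J_k$.

**Lemma 4.** *Any two such solutions of (7), with the same $f$, satisfy*

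$$\sum_k J_k(0)\wedge\tilde J_k(0)\ \ge\ \Psi(\sigma\wedge\tilde\sigma,\ Z\wedge\tilde Z). \tag{10}$$

*Proof:* Let $\check J_k=J_k\wedge\tilde J_k$. This function is locally Lipschitz and nonincreasing, and it tends to zero. Define $\check U_k$ by

$$\dot{\check U}_k=\check J_k-\gamma_k\check U_k,\qquad \gamma_k\check U_k(0)=Z_k\wedge\tilde Z_k.$$

Comparing this scalar linear equation with (8) gives $0\le\check U_k\le U_k\wedge\tilde U_k$.

Put $\check X_k=\gamma_k\check U_k-\check J_k$. Since $J_k(0)\le Z_k$ and $\tilde J_k(0)\le\tilde Z_k$, we have $\check X_k(0)\ge0$. Also $\dot{\check X}_k=-\gamma_k\check X_k-\dot{\check J}_k\ge-\gamma_k\check X_k$ almost everywhere. Hence $\check X_k\ge0$.

Define $\check s_i$ by the second formula in (8), using $\sigma_i\wedge\tilde\sigma_i$ and $\check U$. Then $\check s_i\le s_i\wedge\tilde s_i$.

For almost every $t$, the pair $(\check J_k,\dot{\check J}_k)$ equals either $(J_k,\dot J_k)$ or $(\tilde J_k,\dot{\tilde J}_k)$. In the first case $\check X_k=\gamma_k\check U_k-J_k\le X_k$, and in the second $\check X_k\le\tilde X_k$. In both cases,

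$$-\dot{\check J}_k\ \ge\ \sum_iw_i\check s_i(a_i^k\check X_k+f_i^k).$$

Summed over $k$, the right side equals $-\frac{d}{dt}\sum_iw_i\check s_i$. Integrating over $[0,\infty)$ gives (10). ∎

Subtracting (10) from (9) yields

$$\sum_k\big(J_k(0)-\tilde J_k(0)\big)^+\le\Psi(\sigma,Z)-\Psi(\sigma\wedge\tilde\sigma,Z\wedge\tilde Z). \tag{11}$$

**Theorem 1.** *Under Assumptions 1 and 2, model (1) is survey observable on every blockwise separable network, for every $m$.*

*Proof:* Take two solutions with the same survey. Order the components so that edges between them point forward, and suppose that the solutions agree on all components preceding a given one. On that component both satisfy (7) with the same $f$.

The right side of (11) vanishes. By symmetry, $J_k(0)=\tilde J_k(0)$ for all $k$. By (8), the initial values of $(s,X)$ agree, so $(s,X)$ agrees at all times. Hence $s_ip_i^k$ is the same in both solutions at every node of the component.

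Equation (4) now gives $x_i^k(0)=\tilde x_i^k(0)$, and (1) gives equality at all times. Induction over the components completes the proof. ∎

**Theorem 2.** *Under Assumptions 1 and 2, any two solutions of (1) on a separable network satisfy*

$$\sum_k|X_k(0)-\tilde X_k(0)|\le\sum_k(1+R_k)|Z_k-\tilde Z_k|+\sum_iw_i\Big|\log\frac{\sigma_i}{\tilde\sigma_i}\Big|. \tag{12}$$

*Proof:* Here $f=0$. At every nonnegative point $(\sigma',Z')\le(\sigma,Z)$ we have $\sigma_i'e^{\alpha_i^\top Z'}\le s_i(0)\le1$. At such points $\partial\Psi/\partial Z_k\le R_k$ and $\partial\Psi/\partial\log\sigma_i\le w_i$. Thus the right side of (11) is at most

$$\sum_kR_k(Z_k-\tilde Z_k)^++\sum_iw_i(\log\sigma_i-\log\tilde\sigma_i)^+.$$

Add the same inequality with the solutions exchanged, and use $X_k(0)=Z_k-J_k(0)$. ∎

**Remark 2.** The observability matrix of Zhang et al. (2022) is built from Vandermonde matrices in the numbers $1-h\gamma_i^k$. Its inverse blows up when two healing rates approach each other. The constants in (12) depend neither on such gaps nor on $m$. The estimate controls absolute errors in the seeds, not relative errors in very small seeds.

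## 4. Final Size Analysis

In this section the network is separable and time is continuous, so $f=0$. We first drop the upper bound in Assumption 1. Define

$$\mathcal D=\Big\{(\sigma,Z)\in(0,\infty)^{n+m}:\ \sum_{k\in K}Z_k>\Psi(\sigma,Z_K)\ \text{ for all }\emptyset\ne K\subseteq[m]\Big\}. \tag{13}$$

**Theorem 3.** *For system (7) with $f=0$, the map $(s(0),X(0))\mapsto(\sigma,Z)$ is a homeomorphism from $(0,\infty)^{n+m}$ onto $\mathcal D$.*

*Proof:* The map is injective by (11) and (8).

*The image lies in $\mathcal D$.* By (8), $s_i\ge\sigma_i\exp\sum_{k\in K}a_i^kU_k$. Inserting this in the definition of $J_k$ and integrating gives

$$\sum_{k\in K}\big(Z_k-X_k(0)\big)=\sum_{k\in K}J_k(0)\ge\Psi(\sigma,Z_K). \tag{14}$$

This holds for all $X(0)\ge0$, and it gives the strict inequalities in (13) when $X(0)>0$.

*Continuity.* Let positive initial states, indexed by $l$, converge to a state with $s(0)>0$ and $X(0)\ge0$. Let $(\sigma',Z')$ be the final data of the limit state, and let $K=\{k:X_k(0)=0\}$. We claim that $Z_k^l\to Z_k'$ for $k\notin K$.

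In the limit solution, the growth rate $\sum_iw_ia_i^ks_i(t)-\gamma_k$ is negative at some time $T$, because $X_k$ is positive and integrable. Growth rates are nonincreasing in time, and the solutions converge uniformly on bounded intervals. So for large $l$ the functions $X_k^l$ share an exponentially decaying bound after $T$. Dominated convergence proves the claim. The case $K=\emptyset$, together with (8), gives continuity.

*The image is closed in $\mathcal D$.* Suppose that image points $(\sigma^l,Z^l)$ converge to $(\sigma,Z)\in\mathcal D$. Then $s_i^l(0)\to\sigma_ie^{\alpha_i^\top Z}>0$. Since $X^l(0)\le Z^l$, a subsequence of the initial states converges. Use the notation of the previous step.

We have $Z_k'=0$ on $K$, so $Z=Z'+Z_K$. By (8), $\sigma_i'=\sigma_ie^{\alpha_i^\top Z_K}$. By (9), both $\sum_iw_i\sigma_i+\sum_kZ_k$ and $\sum_iw_i\sigma_i'+\sum_kZ_k'$ equal $\sum_iw_is_i(0)+\sum_kX_k(0)$. Therefore

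$$\sum_{k\in K}Z_k=\sum_iw_i(\sigma_i'-\sigma_i)=\Psi(\sigma,Z_K).$$

By (13), $K$ is empty. So $(\sigma,Z)$ belongs to the image.

*The set $\mathcal D$ is connected.* Since $\Psi$ is linear in $\sigma$, scaling $\sigma$ down preserves membership in $\mathcal D$. If we scale down far enough at two given points, the segment joining the resulting points lies in $\mathcal D$.

By invariance of domain the map is open. Its image is nonempty, open and closed in $\mathcal D$, so it equals $\mathcal D$. ∎

We now return to Assumption 1. Call $Z$ a *small-seed outcome* if it is a limit of weighted final sizes along initial states with $s_i(0)\to1$ for all $i$. Some viruses may be absent. Put

$$\Theta(Z)=\sum_iw_i\big(1-e^{-\alpha_i^\top Z}\big).$$

**Corollary 1.** *For model (1) on a separable network, a vector $Z\ge0$ is a small-seed outcome if and only if*

$$\sum_{k\in K}Z_k\le\Theta(Z_K)\quad\text{for all }K\subseteq[m],\quad\text{with equality for }K=[m]. \tag{15}$$

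*Proof:* Let $\sigma_i=e^{-\alpha_i^\top Z}$. Then $\Psi(\sigma,Z_K)=\Theta(Z)-\Theta(Z_{[m]\setminus K})$. Passing to complements shows that (15) is equivalent to

$$\sum_{k\in K}Z_k\ge\Psi(\sigma,Z_K)\quad\text{for all }K,\quad\text{with equality for }K=[m].$$

Necessity follows by taking limits in (8), (9) and (14).

For sufficiency, the case $Z=0$ is trivial. Otherwise discard the viruses with $Z_k=0$. The function $\theta\mapsto\Psi(\sigma,\theta Z_K)$ vanishes at $0$, and it is either identically zero or strictly convex. Hence $(\sigma,\theta Z)\in\mathcal D$ for $0<\theta<1$.

Theorem 3 provides a preimage of this point. By (8) and (9), it satisfies

$$s_i(0)=e^{-(1-\theta)\alpha_i^\top Z}\le1,\qquad 0<\sum_kX_k(0)\le\sum_iw_i(1-s_i(0)).$$

The seeds

$$x_i^k(0)=X_k(0)\,\frac{1-s_i(0)}{\sum_jw_j(1-s_j(0))}$$

have the required weighted totals and satisfy Assumption 1. Now let $\theta\uparrow1$. ∎

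**Remark 3.** In a single population, (15) reads

$$\sum_{k\in K}Z_k\le1-\exp\Big(-\sum_{k\in K}R_kZ_k\Big).$$

For $m=1$ the equality is the Kermack–McKendrick equation. Multiplying all the rates of one virus by a common factor leaves (15) unchanged. Thus the speeds of the viruses have no effect on the set of possible outcomes. The inequalities resemble those for achievable waiting times in multiclass queues (Coffman and Mitrani, 1980).

## 5. Discrete-Time Analysis

We now consider model (2) on a separable network. Let $\eta=h\max_{i,k}a_i^k$, which is less than one by Assumption 3.

**Theorem 4.** *Under Assumptions 1–3, any two solutions of (2) on a separable network satisfy (12) with $\frac{\eta}{1-\eta}\max_kR_k$ added to the right side.*

*Proof:* Define $U_k$ and $J_k$ by sums. Then $X_k=\gamma_kU_k-J_k$ and

$$U_k[t+1]=(1-h\gamma_k)U_k[t]+hJ_k[t].$$

Put $\check J_k=J_k\wedge\tilde J_k$. Define $\check U_k$ by this recursion with input $\check J_k$ and $\gamma_k\check U_k[0]=Z_k\wedge\tilde Z_k$. Then $0\le\check U_k\le U_k\wedge\tilde U_k$.

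The sequence $\check X_k=\gamma_k\check U_k-\check J_k$ is nonnegative, since $\check X_k[0]\ge0$ and

$$\check X_k[t+1]=(1-h\gamma_k)\check X_k[t]+\check J_k[t]-\check J_k[t+1].$$

If $\check J_k[t]=J_k[t]$, then $\check X_k[t]\le X_k[t]$ and $\check J_k[t]-\check J_k[t+1]\ge J_k[t]-J_k[t+1]$. The other case is symmetric. Hence

$$\check J_k[t]-\check J_k[t+1]\ge h\sum_iw_i\,(s_i[t]\wedge\tilde s_i[t])\,a_i^k\check X_k[t]. \tag{16}$$

Let $q_i=h\sum_ka_i^kX_k\le\eta$, define $\check q_i$ from $\check X$ in the same way, and let $\phi(q)=-\log(1-q)\ge q$. Since $s_i[t]=\sigma_i\exp\sum_{\tau\ge t}\phi(q_i[\tau])$, the sequence

$$\check s_i=(\sigma_i\wedge\tilde\sigma_i)\exp\sum_ka_i^k\check U_k$$

is at most $s_i\wedge\tilde s_i$. It also satisfies $\check s_i[t]-\check s_i[t+1]\le\check s_i[t]\check q_i[t]$. Summing (16) over $k$ and $t$ therefore proves (10) for model (2).

Identity (9) acquires an error. Since $\phi(q)-q\le\eta q/(2(1-\eta))$ on $[0,\eta]$,

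$$\sum_kJ_k[0]-\Psi(\sigma,Z)\le\sum_iw_i\sum_t\big(\phi(q_i[t])-q_i[t]\big)\le\frac{\eta}{2(1-\eta)}\sum_kR_kZ_k.$$

Here $\sum_kZ_k\le1$. Add this error to (11) and repeat the proof of Theorem 2. ∎

The added term cannot be removed. For $n=1$ write $\beta_k=\beta_{11}^k$ and $M^k=1-h\gamma_k+h\beta_k$. The condition below is the non-strict form of the stability condition $\rho(M^k)<1$ of Zhang et al. (2022).

**Theorem 5.** *Let $n=1$ and let Assumptions 1–3 hold.*

1. *If $M^k\le1$ for all $k$, then (2) is survey observable.*
2. *If $M^k>1$ for some $k$, then (2) is not survey observable. For the initial states $s[0]=1-\varepsilon$, $x^k[0]=\varepsilon$, the final size $z^k$ has no limit as $\varepsilon\downarrow0$, and infinitely many of these states share one survey.*

*Proof of 1):* Take two solutions with the same survey, and keep the notation of Theorem 4. Since $s=\sigma+\sum_kJ_k$, the sequence $\bar s=\sigma+\sum_k\check J_k$ satisfies $0<\bar s\le s\wedge\tilde s$. By (16), $\bar s[t+1]\le\bar s[t](1-\check q[t])$. Hence $\check q<1$, and

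$$\log(\bar s[0]/\sigma)\ge\sum_t\phi(\check q[t]),\qquad \log(s[0]/\sigma)=\sum_t\phi(q[t]).$$

Since $\beta_k\le\gamma_k$, every $x^k$ is nonincreasing, and so is $q$. The partial sums

$$A[t]=\sum_{\tau<t}(\check q[\tau]-q[\tau])=\sum_k\beta_k\big(U_k[t]-\check U_k[t]\big)$$

are nonnegative and tend to zero. Convexity of $\phi$ and summation by parts give

$$\sum_t\big(\phi(\check q[t])-\phi(q[t])\big)\ge\sum_t\big(\phi'(q[t])-\phi'(q[t+1])\big)A[t+1]\ge0.$$

Thus $\bar s[0]\ge s[0]$, which forces $\check J_k[0]=J_k[0]$ for all $k$. By symmetry $J_k[0]=\tilde J_k[0]$, so the initial states agree. ∎

For the second part we extend the dynamics to complex states. The idea of using an entire parametrization to rule out a connection between invariant curves goes back to Ushiki (1980). His theorem concerns invertible maps, and the map here is not invertible.

*Proof of 2):* Put $b=h\beta_k$, $g=h\gamma_k$ and $d=1-g$. Then $0<g<b<1$ and $\lambda:=d+b>1$. With the other viruses absent, (2) is the map

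$$F(s,x)=\big(s(1-bx),\ x(d+bs)\big).$$

It preserves $\Delta=\{s>0,\ x>0,\ s+x\le1\}$. Let $\sigma(s,x)$ be the final susceptible fraction. On $\Delta$ we have $d+b\sigma<1$, since otherwise $x$ would never decrease. So $x$ eventually decays geometrically, locally uniformly in the initial state, and $\sigma$ is continuous on $\Delta$.

*Step 1: small seeds follow an entire curve.* Let $P=(P_1,P_2)$ be the entire map of Lemma 2 at $(1,0)$, with $\nu=\lambda$ and $P_2'(0)=1$. For a constant $C$, the orbit $(s_t,x_t)$ of $(1-\varepsilon,\varepsilon)$ satisfies, in turn,

$$x_t\le\lambda^t\varepsilon,\qquad 1-s_t\le\varepsilon+b\sum_{\tau<t}x_\tau\le C\lambda^t\varepsilon,$$

$$x_t=\lambda^t\varepsilon\prod_{\tau<t}\Big(1-\frac{b(1-s_\tau)}{\lambda}\Big)\ge\lambda^t\varepsilon\,(1-C\lambda^t\varepsilon).$$

Fix $\zeta>0$ and let $\varepsilon_t=\zeta\lambda^{-t}$. Every sequence of times $t\to\infty$ has a subsequence along which $F^{t-j}(1-\varepsilon_t,\varepsilon_t)$ converges to some $p_j$ for every $j\ge0$. These points form a backward orbit, and

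$$p_j=\big(1+O(\lambda^{-j}),\ \zeta\lambda^{-j}+O(\lambda^{-2j})\big).$$

Lemma 2 gives $p_j=P(\zeta\lambda^{-j})$. These points lie in $\Delta$ for large $j$, and hence for all $j$. Since $\sigma$ is continuous and constant along orbits,

$$\lim_{t\to\infty}\sigma(1-\zeta\lambda^{-t},\ \zeta\lambda^{-t})=\sigma(P(\zeta)). \tag{17}$$

*Step 2: the entire curve avoids a region.* Put $c=4/b$, $L=3c/g$ and $\ell(s,x)=|s+x|-\min(|x|,2c)$. Define

$$\mathcal E=\{(s,x)\in\mathbb C^2:\ \min(|s|,|x|)\le c,\ \ \ell(s,x)\ge L\}.$$

We claim that $(s',x')=F(s,x)\in\mathcal E$ implies $(s,x)\in\mathcal E$.

Let $N=s'+x'=s+dx$ and $\kappa=\max(|s|,|x|)$. Then $2\kappa\ge|N|\ge L\ge3c$ and $|s'|\le|N|+c$. So $b|s||x|=|s-s'|\le3\kappa+c\le4\kappa$, which gives $\min(|s|,|x|)\le c$. There are two cases.

- If $|s|\le c$, then $d(s+x)=N-gs$ and $g|N|\ge3c$ give $|s+x|\ge(|N|-c)/d\ge|N|+2c$. Thus $\ell(s,x)\ge|N|\ge L$.
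- If $|x|\le c$, then $|s|\ge2c$, so $|x'|=|x||d+bs|\ge2|x|$. Thus $\ell(s,x)\ge|N|-2|x|\ge|N|-\min(|x'|,2c)\ge L$.

This proves the claim. If $P(\zeta)\in\mathcal E$, then $P(\zeta\lambda^{-j})\in\mathcal E$ for all $j$. These points converge to $(1,0)$, which lies outside the closed set $\mathcal E$. Therefore $P(\mathbb C)\cap\mathcal E=\emptyset$.

*Step 3: every stable curve enters that region.* Let $s^*>0$ with $\mu:=d+bs^*<1$. For $s'>0$, define $G(s',x')=(s,x)$ by taking $s$ to be the positive root of

$$s^2-(s'+x'-d/b)s-ds'/b=0,$$

and $x=x'/(d+bs)$. Then $G$ is real analytic, $F\circ G$ is the identity, and $G$ fixes $(s^*,0)$.

On $\Omega=\{0<s'\le s^*,\ x'\le0\}$ we have $x\le0$ and $s=s'/(1-bx)\le s'$. Thus $G$ preserves $\Omega$, and $|x|\ge|x'|/\mu$. Moreover, on $\Omega$ the derivative

$$DG=\frac{1}{d(1-bx)+bs}\begin{pmatrix}d+bs&bs\\-bx&1-bx\end{pmatrix}$$

maps positive vectors to positive vectors.

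Let $Q$ be the germ of Lemma 2 at $(s^*,0)$, with the positive eigenvector $Q'(0)=(bs^*/(1-\mu),1)$. The relation $Q(\omega)=G(Q(\mu\omega))$ extends $Q$ analytically to all $\omega\le0$. The extension stays in $\Omega$, both entries of $Q'$ are positive, and $Q_2(\omega)\to-\infty$ as $\omega\to-\infty$.

So this curve is the graph $s=\psi(x)$ of a real analytic function on some interval $(-\infty,\delta)$ with $\delta>0$, and $0<\psi(x)<1$ for $x\le0$. For $\bar x=-(L+2c+2)$, the point $(\psi(\bar x),\bar x)$ is interior to $\mathcal E$. Extend $\psi$ holomorphically to a thin open rectangle $V$ containing $[\bar x,0]$.

*Step 4: the limit (17) depends on $\zeta$.* Suppose that $\sigma(P(\zeta))=s^*$ for all $\zeta>0$. Each orbit $P(\lambda^j\zeta)$ then converges exponentially to $(s^*,0)$. By Lemma 2 it eventually lies on the graph of $\psi$ over $V$.

Hence $P_1=\psi\circ P_2$ at uncountably many points of $P_2^{-1}(V)$. Some component $W$ of this open set contains uncountably many of them, so the identity holds throughout $W$. By Lemma 3, $P_2(W)$ contains points arbitrarily close to $\bar x$. Then $P(W)$ meets $\mathcal E$, contradicting Step 2.

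The continuous function $\varepsilon\mapsto\sigma(1-\varepsilon,\varepsilon)$ therefore has two distinct subsequential limits at zero. It takes each value strictly between them infinitely often. By (5), $z^k=1-\sigma$, so equal values of $\sigma$ give equal surveys. ∎

**Remark 4.** Part 2 also holds on any network where some virus has a constant healing rate $\gamma$ and constant row sums $\sum_j\beta_{ij}^k>\gamma$, because uniform states follow the one-node dynamics. Ozbay et al. (2022) reported oscillations caused by discretization in a different quantity, the herd immunity threshold.

## 6. Example

We close with an example showing that Theorem 1 needs a hypothesis on the network.

**Proposition 1.** *There is a network with three nodes and two viruses on which (1) is not survey observable.*

*Proof:* For $\{k,l\}=\{1,2\}$, set

$$\beta_{33}^k=4,\qquad\beta_{k3}^k=64,\qquad\beta_{lk}^k=\tfrac15,\qquad\gamma_3^k=1,\qquad\gamma_1^k=\gamma_2^k=\tfrac1{100}.$$

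All other infection rates are zero. Fix a small $\varepsilon>0$. For $u\in[0,\frac12]$, start from

$$s_3=1-2\varepsilon,\qquad x_3^k=\varepsilon,\qquad s_1=s_2=\tfrac12,\qquad x_k^k=u,\qquad x_l^k=\tfrac12-u.$$

Node 3 evolves independently of $u$. By symmetry we may write $f=64x_3^k$, $s=s_k$ and $x=x_k^k$, and then

$$\dot s=-s(f+x/5),\qquad\dot x=sf-x/100.$$

The final size $z(u):=z_k^k=u+\int_0^\infty sf$ is continuous in $u$ by dominated convergence. By (5) and (6), it determines the whole survey within this family. We evaluate it at three points.

*Case $u=0$.* Let $T$ be the time at which $s_3=\frac12$. It is finite, since $x_3^k$ grows until then. On $[0,T]$ we have $\dot f\ge f$, so $x\le\frac12\int_0^tf\le f/2$ and $-\dot s\le1.1\,sf$. Also $\int_0^Tf=8\log(2-4\varepsilon)\ge4$. Hence

$$z(0)\ge\frac{\frac12-s(T)}{1.1}\ge\frac{1-e^{-4}}{2.2}>0.44.$$

*Case $u=\frac14$.* Here $x\ge\frac14e^{-t/100}$, so $s(100)\le\frac12e^{-3}<0.025$. Since $f\le64\varepsilon e^{3t}$, for sufficiently small $\varepsilon$ we get

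$$z(\tfrac14)\le\tfrac14+\tfrac12\int_0^{100}f+s(100)<0.3.$$

*Case $u=\frac12$.* Clearly $z(\frac12)\ge\frac12$.

So $z(u)=0.4$ has a solution in each of $(0,\frac14)$ and $(\frac14,\frac12)$. These two initial states have the same survey. ∎

On the component $\{1,2\}$, the healing rates are equal and both infection matrices have rank one. Separability fails because the two viruses have different infectivity profiles.

## 7. Conclusion

In continuous time, one final survey determines the whole history of any number of competing SIR viruses on a blockwise separable network. On a separable network, the weighted seeds depend stably on the survey, and explicit subset inequalities describe all attainable weighted final sizes. For the discrete-time model in one population, exact recovery holds if and only if no virus is above the epidemic threshold. We have not classified all survey observable networks. In particular, the case of viruses that share an arbitrary symmetric contact matrix remains open.
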